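# Transform coder identification under adaptive quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive transform coders multiply their quantization step sizes by a gain that changes from one group of blocks to the next. The decoded vectors then lie in differently scaled copies of one lattice. We ask how many noiseless $N$-dimensional vectors are needed to identify these lattices when the groups are known but the transform, the step sizes and the gains are not. We maximize the product of the lattice determinants and give an exact algorithm, which runs in polynomial time on rational data. For $P=N+k$ vectors with $2\le k\le N$, its probability of success is an explicit product of zeta values, up to an error that vanishes as $N$ grows. This is proved in the high-rate limit for every source with a density. It is also proved at finite rate, for $k$ above a constant, when the quantization indices are independent, of moderate size and not concentrated modulo any prime. At high rate, no estimator exceeds this product in the worst case over invertible transforms and gains. For groups of fixed size $b$, the threshold is $P=N+(\log_2N)/b$.

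## I. INTRODUCTION

A transform coder leaves an arithmetic trace in its output: each decoded block is an integer combination of scaled basis functions. This trace is used to reconstruct the coding history of images and video [2]–[4], usually with a known transform. Tagliasacchi, Visentini-Scarzanella, Dragotti and Tubaro [1] dropped that requirement. They compute the lattice of largest determinant containing $P$ decoded vectors of dimension $N$, and show that a small excess $k=P-N$, independent of $N$, makes it likely to be the right one.

This single-lattice problem is well understood. Klein and Reuter [5] give fast Euclid-type algorithms for it. For quantization indices drawn uniformly from a growing box, the probability of success tends to $\prod_{i=k+1}^{P}\zeta(i)^{-1}$ [6]. Nguyen and Wood [7] proved that, for fixed $k\ge1$ and $N\to\infty$, the same limit holds for a wide class of independent and identically distributed indices.

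Video coders, however, do not use a single lattice. They control the rate by multiplying all step sizes by a gain that varies between macroblocks. Methods that estimate these gains, such as [3], [4], start from a known transform. If the transform is unknown and every block has its own gain, the observer sees only the *directions* of lattice vectors. It is natural to ask whether the coder can still be identified, and at what cost in observations.

In this paper we answer this question for noiseless observations, divided into known groups of sizes $b_1,\dots,b_M$ with one unknown gain per group. We extend the determinant criterion of [1], characterize when the true coder is its unique maximizer, and maximize it in polynomial time on rational data. The probability of success is governed by

$$Z=\zeta(kP)\prod_{i=k+1}^{P}\zeta(i)^{-1}\prod_{g=1}^{M}\zeta(kb_g)^{-1}. \tag{1}$$

For $2\le k\le N$ and any source with a density, it equals $Z$ in the high-rate limit, up to an error exponentially small in $N$. At finite rate it equals $Z+o(1)$, for independent indices satisfying (4) below and $k$ between a constant and $N$. Conversely, at high rate no estimator exceeds $Z$ in the worst case over all coders. With groups of fixed size $b$, the constant excess of [1] therefore becomes $(\log_2N)/b$. For $M=1$, (1) is the formula of [6]. We know of no earlier analysis of the case $M>1$.

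Several ingredients have precedents. The stability condition below is that of geometric invariant theory for point configurations; Stoll [8] uses it to select a quadratic form, the archimedean counterpart of our lattice. The link between minimal integral models and semistable reduction is classical [9], [10]. Over one finite field, a logarithmic excess also appears in the connectivity of uniformly random matroids [11]. Our finite-rate proof borrows column exposure, the division of primes into ranges, and the tracking of prime divisors of minors from [7], [12]. For $M=1$, the theorem of [7] covers small $k$ and sparse matrices, which ours does not.

Section II states the problem and Section III collects background. Section IV describes the algorithm and Section V analyzes it. Section VI evaluates (1) numerically and Section VII concludes.

## II. PROBLEM STATEMENT

We write $[P]=\{1,\dots,P\}$, and $\mathbf A_S$ for the columns of $\mathbf A$ indexed by $S$. An invertible matrix $\mathbf B$ defines the lattice $\mathcal L(\mathbf B)=\mathbf B\mathbb Z^N$, with determinant $|\mathcal L(\mathbf B)|=|\det\mathbf B|$. The letter $p$ always denotes a prime, and $\mathrm{rk}_p$, $\ker_p$ are the rank and kernel modulo $p$.

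Let $\mathbf W$ be an invertible transform with step sizes $\Delta_1,\dots,\Delta_N$, and set $\mathbf B=\mathbf W^{-1}\mathrm{diag}(\Delta_1,\dots,\Delta_N)$. The set $[P]$ is partitioned into known groups $G_1,\dots,G_M$ of sizes $b_1,\dots,b_M$. Group $g$ has a real gain $q_g>0$, and $g(j)$ is the group containing $j$. A source vector $\mathbf x_j$ is coded as

$$\mathbf a_j=\mathrm{round}\big((q_{g(j)}\mathbf B)^{-1}\mathbf x_j\big),\qquad \tilde{\mathbf x}_j=q_{g(j)}\mathbf B\mathbf a_j .$$

We observe only

$$\tilde{\mathbf X}=\mathbf B\mathbf A\mathbf Q,\qquad \mathbf A\in\mathbb Z^{N\times P},\quad \mathbf Q=\mathrm{diag}(q_{g(1)},\dots,q_{g(P)}). \tag{2}$$

Any triple $(\mathbf B,\mathbf A,\mathbf q)$ of this form is a *factorization* of $\tilde{\mathbf X}$. Its *footprint* is the tuple $\theta=(\mathcal L_1,\dots,\mathcal L_M)$, where $\mathcal L_g=q_g\mathcal L(\mathbf B)$. Identification succeeds if the true footprint is returned.

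When $\mathbf W$ is orthonormal, the footprint determines its rows, up to order and signs, and the step sizes $q_g\Delta_i$. This is because an orthogonal lattice basis is unique up to order and signs. Computing that basis is a separate task, which we do not address.

Extending [1], we seek the factorization that solves

$$\text{maximize}\quad F(\theta)=\prod_{j=1}^P|\mathcal L_{g(j)}|=|\det\mathbf B|^P\prod_{g=1}^Mq_g^{Nb_g}. \tag{3}$$

We study two regimes. At *high rate*, $N$ and $P$ are fixed, the source vectors have a fixed joint density, and all gains are multiplied by $\eta\to0$. At *finite rate*, the entries of $\mathbf A$ are independent and, for constants $\alpha,C>0$,

$$\Pr(a_{ij}\equiv r \bmod p)\le1-\alpha\ \ \text{for all }p,r,\qquad \mathbb E\log_2(1+|a_{ij}|)\le N^C. \tag{4}$$

The entries need not be identically distributed, which matters because their laws depend on the gains. An example is given by independent Gaussian transform coefficients whose standard deviations, measured in quantization steps, lie between a positive constant and a power of $N$.

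## III. BACKGROUND ON LATTICES AND MATROIDS

If $\mathcal L\subseteq\mathcal L'$ has index $n$, then $|\mathcal L'|=|\mathcal L|/n$. By duality, a lattice has as many superlattices as sublattices of index $n$. Their number $f_N(n)$ satisfies [13]

$$\sum_{n\ge1}f_N(n)n^{-s}=\zeta(s)\zeta(s-1)\cdots\zeta(s-N+1),\qquad s>N. \tag{5}$$

Call $S\subseteq[P]$ *admissible* if it is a union of groups. Over a given field, define

$$\varphi(S)=P\,\mathrm{rk}(\mathbf A_S)-N|S| .$$

The matrix $\mathbf A$ is *semistable* if $\varphi(S)\ge0$ for every admissible $S$; this forces rank $N$. It is *stable* if, in addition, $\varphi(S)>0$ for every admissible $S\ne\emptyset,[P]$. We say "at $p$" when the field is $\mathbb F_p$. The function $\varphi$ is submodular on sets of groups, so a deterministic algorithm minimizes it in polynomial time, accessing $\mathbf A$ only through rank queries [14].

Let $\mathbf n\in\mathbb Z_{\ge0}^M$ have sum $NP$. An *$\mathbf n$-cover* is a list $I_1,\dots,I_P$ of $N$-element subsets of $[P]$ with $\sum_t|I_t\cap G_g|=n_g$ for every $g$.

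*Lemma 3.1 (Rado, Edmonds):* Over any field, there is an $\mathbf n$-cover with every $\mathbf A_{I_t}$ invertible if and only if $\sum_{G_g\subseteq S}n_g\le P\,\mathrm{rk}(\mathbf A_S)$ for all admissible $S$.

*Proof:* Necessity follows from $|I_t\cap S|\le\mathrm{rk}(\mathbf A_S)$. For sufficiency, take $n_g$ tokens for group $g$. Call a set of tokens independent if they can be assigned linearly independent columns from their own groups. By Rado's theorem [14], this defines a matroid with rank function

$$r(Y)=\min_{Y'\subseteq Y}\big(\mathrm{rk}(\mathbf A_{S(Y')})+|Y\setminus Y'|\big),$$

where $S(Y')$ is the union of the groups represented in $Y'$. The hypothesis gives $|Y|\le Pr(Y)$ for all $Y$. By Edmonds' covering theorem [14], the tokens split into $P$ independent sets. Each has at most $N$ tokens, hence exactly $N$. ∎

We also use two standard probabilistic facts.

*Ekedahl's sieve* [15, Theorem 3.3]. Suppose that a system of integer polynomials defines a variety of codimension at least two. Consider the integer points that solve the system modulo some $p>y$. Their upper density in growing cubes tends to zero as $y\to\infty$.

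*Uniform kernels.* A uniform $n\times(n+k)$ matrix over $\mathbb F_p$ has rank $n$ with probability $\prod_{i=k+1}^{k+n}(1-p^{-i})$. Given this event, its kernel is a uniform $k$-dimensional subspace. That law is within total variation $p^{-n}$ of the span of $k$ independent uniform vectors. Such a span vanishes on each coordinate with probability $p^{-k}$, independently across coordinates.

## IV. AN ALGORITHM FOR ADAPTIVE CODER IDENTIFICATION

The algorithm starts from an arbitrary factorization and increases $F$ until the index matrix is semistable at every prime. If $\tilde{\mathbf X}$ has rank less than $N$, it declares failure.

### A. The rescaling step

Let $S$ be admissible and let $m\ge2$ be an integer. The step `rescale`$(S,m)$ multiplies the gains of the groups in $S$ by $m$ and replaces $\mathcal L(\mathbf B)$ by

$$\mathbf B\big(\mathbb Z^N+m^{-1}\mathbf A_S\mathbb Z^{|S|}\big).$$

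This yields another factorization. If the columns of $\mathbf A_S$ generate a subgroup of $(\mathbb Z/m)^N$ of order $m^r$, the old lattice has index $m^r$ in the new one. Hence

$$F_{\rm new}=m^{N|S|-Pr}F_{\rm old}. \tag{6}$$

For $m=p$, the factor is $p^{-\varphi(S)}$.

For example, take $N=2$, five singleton groups, $\mathbf B=\mathbf I$, $\mathbf q=(2,1,2,2,1)$ and the matrix $\mathbf A$ below:

$$\mathbf A=\begin{bmatrix}1&0&1&1&2\\0&1&1&-1&1\end{bmatrix},\qquad \mathbf A'=\begin{bmatrix}1&0&1&1&1\\0&1&2&-2&1\end{bmatrix}.$$

The method of [1] returns $2\mathbb Z\times\mathbb Z$, in which the observations have coordinates $\mathbf A'$. No column of $\mathbf A'$ has a common factor that would reveal a gain. However, $S=\{1,3,4\}$ has rank one modulo 2, so $\varphi(S)=-1$. The step `rescale`$(S,2)$ doubles $F$ and recovers the true coder.

### B. Initialization

Choose $I$ with $\tilde{\mathbf X}_I$ invertible, and let $\mathbf Y=\tilde{\mathbf X}_I^{-1}\tilde{\mathbf X}$, with rows indexed by $I$. By (2), $y_{ij}$ is a rational multiple of $q_{g(j)}/q_{g(i)}$. Join groups $g(i)$ and $g(j)$ whenever $y_{ij}\ne0$. Choose a spanning forest of this graph, with one such entry for each edge.

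Next choose gains $q^{(0)}_g>0$ such that $|y_{ij}|\,q^{(0)}_{g(i)}/q^{(0)}_{g(j)}=1$ for the selected entries. Within each component, the numbers $q_g/q^{(0)}_g$ then have rational ratios. Therefore the whole matrix $\big(y_{ij}\,q^{(0)}_{g(i)}/q^{(0)}_{g(j)}\big)$ is rational. Clearing its denominators gives the index matrix $\mathbf A^{(0)}$ of a factorization with gains $\mathbf q^{(0)}$. For irrational data, this step presupposes exact arithmetic.

### C. The main loop

The primes at which rescaling is needed can be very large. To avoid factoring, we use the familiar device of computing modulo a composite $m$ as if it were prime, as in [16].

The routine `minimize`$(m)$ minimizes $\varphi$, answering rank queries by Gaussian elimination modulo $m$. The minimizer is included among the queries. If a nonzero pivot is not invertible, the routine stops and returns a proper divisor of $m$. Otherwise every answer $r$ is the correct rank at all $p\mid m$, and the queried columns generate a group of order $m^r$.

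**ALGORITHM 1:** Adaptive coder identification

Input: *the matrix $\tilde{\mathbf X}$ and the groups.* Output: *a solution of* (3), *if one exists.*

1. Compute the initial factorization.
2. Minimize $\varphi$ over $\mathbb Q$. If the minimum is negative, **return** "unbounded".
3. For each set $S$ queried in line 2, take a nonzero minor of $\mathbf A_S$ of maximal order (1 if the rank is zero). Let $m_0$ be the absolute value of their product.
4. Let the list $\mathcal U$ contain $m_0$ if $m_0>1$, and be empty otherwise.
5. **while** $\mathcal U$ is nonempty, pick $m\in\mathcal U$ and run `minimize`$(m)$:
6. &emsp;**if** a proper divisor $m'$ is found, replace $m$ by $m'$ and $m/m'$;
7. &emsp;**else if** the minimum is zero, remove $m$;
8. &emsp;**else** apply `rescale`$(S,m)$ to the minimizer $S$.
9. **return** the current factorization.

## V. ANALYSIS

### A. Optimality and uniqueness

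Let $D_{\mathbf n}(\mathbf A)$ be the greatest common divisor of the integers $\prod_t\det\mathbf A_{I_t}$ over all $\mathbf n$-covers. Write $D(\mathbf A)$ for the case $\mathbf n=N\mathbf b$. By Lemma 3.1, $\mathbf A$ is semistable at $p$ exactly when $p\nmid D(\mathbf A)$.

*Lemma 5.1:* The number $|\det\mathbf B|^P\prod_gq_g^{n_g}\cdot D_{\mathbf n}(\mathbf A)$ is the same for all factorizations of $\tilde{\mathbf X}$. In particular, so is $F\cdot D(\mathbf A)$.

*Proof:* By (2), it is the nonnegative generator of the additive group generated by the numbers $\prod_t\det\tilde{\mathbf X}_{I_t}$. ∎

*Theorem 5.2:* A factorization solves (3) if and only if $\mathbf A$ is semistable at every prime. Its footprint is the only optimal one if and only if $\mathbf A$ is stable at every prime.

*Proof:* If $\varphi(S)<0$ at $p$, rescaling increases $F$. If $\varphi(S)=0$ with $S\ne\emptyset,[P]$, rescaling preserves $F$ but changes the ratios of the gains, and hence the footprint. Both conditions are therefore necessary.

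Suppose that $\mathbf A$ is semistable at every prime, so that $D(\mathbf A)=1$. Any other factorization satisfies $F'D(\mathbf A')=F$, whence $F'\le F$.

Now suppose that $\mathbf A$ is stable at every prime and that $F'=F$. For $g\ne h$, let $\mathbf n=N\mathbf b+\mathbf e_g-\mathbf e_h$. Stability gives $N|S|+1\le P\,\mathrm{rk}_p(\mathbf A_S)$ for admissible $S\neq\emptyset,[P]$, so $D_{\mathbf n}(\mathbf A)=1$ by Lemma 3.1. Lemma 5.1 yields

$$q_g/q_h=(q'_g/q'_h)\,D_{\mathbf n}(\mathbf A')\ge q'_g/q'_h .$$

Exchanging $g$ and $h$ gives equality. After moving a scalar into $\mathbf B'$, we may assume $\mathbf q'=\mathbf q$, so $\mathbf B\mathbf A=\mathbf B'\mathbf A'$. Since $\mathbf A$ has rank $N$ at every prime, its columns generate $\mathbb Z^N$. Thus $\mathcal L(\mathbf B)\subseteq\mathcal L(\mathbf B')$. The determinants agree, so the lattices coincide. ∎

### B. Convergence and complexity

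*Theorem 5.3:* Algorithm 1 returns a solution of (3) or correctly reports that $F$ is unbounded. In the coordinates of the initial basis, lines 2–9 take time polynomial in the bit size of $\mathbf A^{(0)}$. For rational $\tilde{\mathbf X}$, the whole algorithm takes polynomial time.

*Proof:* If $\varphi(S)<0$ over $\mathbb Q$, the same holds at every prime, and $F$ is unbounded by (6).

Otherwise, the ranks found in line 2 are also correct at every $p\nmid m_0$, so $\mathbf A^{(0)}$ is semistable there. Hence $D_0=D(\mathbf A^{(0)})\neq0$, and initially every prime factor of $D(\mathbf A)$ divides a member of $\mathcal U$.

This property persists. Line 6 keeps the same primes, and line 7 discards only primes at which $\mathbf A$ is semistable. By (6) and Lemma 5.1, line 8 divides $D(\mathbf A)$ by a positive power of $m$. At termination $D(\mathbf A)=1$, and Theorem 5.2 applies.

Lines 6 and 7 are each executed at most $\log_2m_0$ times, and line 8 at most $\log_2D_0$ times. Both quantities are polynomially bounded by Hadamard's inequality.

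Finally, the product of the moduli used in line 8 divides $D_0$. In the initial coordinates, the current lattice therefore lies between $\mathbb Z^N$ and $D_0^{-1}\mathbb Z^N$, and each gain has been multiplied by a divisor of $D_0$. Storing the basis in Hermite normal form, which is computable in polynomial time [17], keeps all numbers of polynomial size. ∎

### C. Probability of success at high rate

Let $p_{\rm st}$ and $p_{\rm ss}$ be the probabilities that the true index matrix is stable, respectively semistable, at every prime. By Theorems 5.2 and 5.3, the probability of success satisfies

$$p_{\rm st}\le p_{\rm succ}\le p_{\rm ss}.$$

In this subsection and the next, $N\ge3$ and $2\le k\le N$.

Call $p$ *obstructed* if $\mathrm{rk}_p\mathbf A<N$, or if $\ker_p\mathbf A$ vanishes on all coordinates of some group. Call an admissible set $S$ *defective* at $p$ if

$$1\le|S|\le P-P/k\qquad\text{and}\qquad\mathrm{rk}_p\mathbf A_S\le N|S|/P .$$

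*Lemma 5.4:* If $p$ is obstructed, $\mathbf A$ is not semistable at $p$. If $p$ is unobstructed and has no defective set, $\mathbf A$ is stable at $p$.

*Proof:* We may assume $\mathrm{rk}_p\mathbf A=N$. If the kernel vanishes on $G_g$, the remaining columns have nullity $k$ and rank $N-b_g$. Thus $\varphi([P]\setminus G_g)=-kb_g<0$.

For the second claim, suppose that $\varphi(S)\le0$ for an admissible $S\neq\emptyset,[P]$ that is not defective. Then $t=P-|S|<P/k$. The bound $\mathrm{rk}_p\mathbf A_S\le N|S|/P=N-t+tk/P$ gives $\mathrm{rk}_p\mathbf A_S\le N-t$. So $\mathbf A_S$ has nullity at least $k$, and all of $\ker_p\mathbf A$ is supported on $S$. Hence $p$ is obstructed. ∎

For $1\le s<P$, put $d=\lfloor Ns/P\rfloor$, $\sigma=\min(s,P-s)$ and $\kappa(s)=(s-d)(N-d)$. Then

$$s-d\ge\max(1,ks/P),\qquad N-d\ge N(P-s)/P. \tag{7}$$

Since $P\le2N$, this gives $\kappa(s)\ge k\sigma/4$. It also gives $\kappa(s)\ge N/2$ when $s\le P/2$. Using $\binom P\sigma\le k^\sigma(1+1/k)^P$, we obtain, for $1\le s\le P-P/k$,

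$$\kappa(s)\ge\frac N4,\qquad \ln\binom Ps\le\sigma\ln k+\frac Pk\le\epsilon_k\,\kappa(s),\qquad \epsilon_k=\frac{8+4\ln k}{k}. \tag{8}$$

Define also

$$\rho_p=\prod_{i=k+1}^P(1-p^{-i}),\qquad z_p=\rho_p\prod_g(1-p^{-kb_g}),$$

so that $\prod_pz_p=Z/\zeta(kP)=Z+O(2^{-N})$.

*Theorem 5.5:* Let $N\ge3$ and $2\le k\le N$. For every coder and every source with a joint density, $p_{\rm st}$ and $p_{\rm ss}$ converge as $\eta\to0$. Both limits are $Z+O(2^{-cN})$, where $c>0$ and the implied constant are absolute.

*Proof:* An $L^1$ change in the source density changes every probability by at most that amount. We may therefore take the density to be continuous with compact support. Then $\mathbf A$ becomes uniform modulo every fixed integer. Its law is also bounded by a constant times the uniform law on a cube of side $O(1/\eta)$.

The matrices that are not stable form a finite union of determinantal varieties, of codimensions $k+1$ and $\kappa(s)$. By (7), $\kappa(s)\ge2$: we have $N-d>1$ if $s\le P/2$, and $s-d>1$ otherwise. Ekedahl's sieve now shows that each limit exists and equals $\prod_ps_p$. Here $s_p$ is the probability that a uniform matrix over $\mathbb F_p$ is stable, respectively semistable.

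For a uniform matrix, $p$ is unobstructed with probability $z_p+O(p^{-N})$, by Section III. There are at most $4p^{d(N-d)}$ subspaces of dimension $d$ in $\mathbb F_p^N$. Thus a given set of size $s$ is defective with probability at most $4p^{-\kappa(s)}$.

Choose $k_1$ so that $\epsilon_k\le\frac12\ln2$ for $k\ge k_1$. If $k\ge k_1$, then (8) bounds the probability of a defective set by $4Pp^{-N/8}$. The same bound holds if $M\le N/8$, because there are only $2^M$ admissible sets. In both cases $|s_p-z_p|=O(Np^{-N/8})$. Summing over $p$ proves the claim for $N\ge16$, and smaller $N$ are absorbed in the constant.

If $k<k_1$ and $M>N/8$, at least $N/16$ groups have size less than 32. Then $z_2\le(1-2^{-32k_1})^{N/16}$ and $s_2\le z_2+O(2^{-N})$. Both $Z$ and $\prod_ps_p$ are exponentially small. ∎

### D. Probability of success at finite rate

We now assume (4). Constants may depend on $\alpha$ and $C$, and $N$ is large. Let $\mathbf v\in\mathbb Z^s$ be part of a row or column of $\mathbf A$, and let $V$ be a fixed subspace over $\mathbb Q$ or $\mathbb F_p$. Odlyzko's bound states that

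$$\Pr(\mathbf v\in V)\le(1-\alpha)^{s-\dim V}. \tag{9}$$

It holds because, on $V$, some $\dim V$ coordinates determine the others.

The next lemma treats infinitely many primes at once. Let $\mathbf v_1,\dots,\mathbf v_n$ be the rows, or the columns, of a submatrix of $\mathbf A$. Over a given field, let $V_i$ be the span of $\mathbf v_1,\dots,\mathbf v_{i-1}$.

*Lemma 5.6:* Let $0\le d<n$, $\beta>0$, $0<\gamma<1$, and let $\mathcal P$ be a set of primes. Let $\mathcal E$ be the event that, over $\mathbb Q$ and over every $\mathbb F_p$ with $p\in\mathcal P$, each $i$ with $\dim V_i\le d$ satisfies

$$\Pr(\mathbf v_i\in V_i\mid\mathbf v_1,\dots,\mathbf v_{i-1})\le\beta\gamma^{\,d-\dim V_i}. \tag{10}$$

Then

$$\Pr\big(\mathcal E,\text{ and }\mathrm{rk}_p(\mathbf v_1,\dots,\mathbf v_n)\le d\text{ for some }p\in\mathcal P\big)=O_\gamma(N^{C+3})\,\beta^{\lfloor(n-d)/2\rfloor}.$$

*Proof:* Put $h=\lfloor(n-d)/2\rfloor$. Call $i$ a *stall* if $\mathbf v_i\in V_i$. Call it *rare* if also $\dim V_i\le d$ and (10) holds.

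Fix a field and condition on $\mathbf v_1,\dots,\mathbf v_\tau$. Between stalls the dimension rises by one at each step. The dimensions $\ell_1\le\dots\le\ell_h$ at the next $h$ stalls therefore determine their positions. The probability that these stalls exist and are all rare is at most

$$\sum_{\ell_1\le\dots\le\ell_h\le d}\ \prod_{i=1}^h\beta\gamma^{d-\ell_i}\le K\beta^h,\qquad K=\prod_{j\ge1}(1-\gamma^j)^{-1}, \tag{11}$$

by the generating function for integer partitions.

Suppose that $\mathcal E$ holds and that the final rank at $p\in\mathcal P$ is at most $d$. There are then at least $2h$ stalls at $p$, all rare. Let $\tau$ be the first index at which $\mathbf v_1,\dots,\mathbf v_\tau$ have smaller rank at $p$ than over $\mathbb Q$, or $n+1$ if there is none. At least $h$ stalls precede $\tau$, or at least $h$ follow it.

In the first case, the first $h$ stalls over $\mathbb Q$ exist and are rare. This event does not depend on $p$, and has probability at most $K\beta^h$.

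In the second case, $p$ divides $\mu_\tau$, a nonzero minor of maximal order of $\mathbf v_1,\dots,\mathbf v_\tau$ chosen by a fixed rule. Since $|\mu_\tau|\le\prod_{i,j}(1+|a_{ij}|)$, its expected number of prime factors is at most $2N^{C+2}$. For each fixed $\tau\le2N$, condition on the first $\tau$ vectors and apply (11) to each prime factor of $\mu_\tau$. The total is at most $4N^{C+3}K\beta^h$. ∎

It follows that, for an $n\times s$ submatrix and $0\le d<\min(n,s)$,

$$\Pr(\text{rank}\le d\text{ at some prime})=O(N^{C+3})(1-\alpha)^{(n-d)(s-d)/3}. \tag{12}$$

Indeed, after transposing we may assume $n\ge s$, and the case $n-d=1$ is trivial. Otherwise apply Lemma 5.6 with $\beta=(1-\alpha)^{s-d}$ and $\gamma=1-\alpha$, for which $\mathcal E$ is certain by (9). We draw two consequences.

**(a)** If $\epsilon_k\le\alpha/6$, then with probability $1-O(e^{-cN})$ no prime has a defective set. This follows by summing (12) over sets, using (8).

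**(b)** There is $\delta>0$ with the following property. Fix a set $T$ of at least $N/2$ columns. With probability $1-O(e^{-cN})$, at every prime, each nonzero $\mathbf w$ with $\mathbf w^\top\mathbf A_T=0$ has more than $\delta N$ nonzero entries. Indeed, otherwise some $u=\lfloor\delta N\rfloor$ rows of $\mathbf A_T$ are dependent at some prime. By (12), this has probability at most $\binom NuO(N^{C+3})(1-\alpha)^{(N/2-u)/3}$, which is exponentially small for small $\delta$.

*Lemma 5.7:* Let $m\le N^{1/5}$ be squarefree. For each $p\mid m$ fix $J_p\subseteq[P]$, with $|\bigcup_pJ_p|\le\sqrt N$. Then

$$\Pr\big(\text{for all }p\mid m:\ \mathrm{rk}_p\mathbf A=N\text{ and }\ker_p\mathbf A\text{ vanishes on }J_p\big)=\prod_{p\mid m}\rho_p\,p^{-k|J_p|}+O(e^{-c\sqrt N}).$$

*Proof:* Let $h=\lceil\sqrt N\rceil$, and choose a set $T$ of $N-h$ columns avoiding every $J_p$. By (9) and (b), outside an event of probability $O(e^{-c\sqrt N})$, these columns are independent at each $p\mid m$ and satisfy the conclusion of (b). Condition on such columns. The quotient $H$ of $(\mathbb Z/m)^N$ by their span is isomorphic to $(\mathbb Z/m)^h$.

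A nontrivial character of $H$ has the form $\mathbf v\mapsto e^{2\pi\mathrm i\,\mathbf w^\top\mathbf v/m}$. Here $\mathbf w^\top\mathbf A_T\equiv0 \pmod m$, and $\mathbf w\not\equiv0$ at some $p\mid m$. So more than $\delta N$ entries $w_i$ are nonzero at $p$. For each of them, taking an independent copy $a'_{ij}$ of $a_{ij}$,

$$\big|\mathbb E\,e^{2\pi\mathrm i\,w_ia_{ij}/m}\big|^2=1-2\,\mathbb E\sin^2\big(\pi w_i(a_{ij}-a'_{ij})/m\big)\le1-8\alpha/m^2 .$$

The image in $H$ of each remaining column thus has all nontrivial Fourier coefficients at most $e^{-4\alpha\delta N^{3/5}}$ in modulus. Since $|H|\le e^{h\ln N}$, these images are jointly within total variation $O(e^{-\sqrt N})$ of a uniform $h\times(h+k)$ matrix over $\mathbb Z/m$.

At each $p\mid m$, the matrix of images has full rank exactly when $\mathbf A$ does. Its kernel is the projection of $\ker_p\mathbf A$ to the coordinates outside $T$. The reductions of a uniform matrix at different primes are independent, so the result follows from Section III. ∎

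*Lemma 5.8:* If $k\ge22(C+5)$, then with probability $1-o(1)$ no prime $p>N^{1/5}$ is obstructed.

*Proof:* We first derive a standard Littlewood–Offord bound, in a form that allows different laws. Let $\xi_1,\dots,\xi_u\in\mathbb F_p$ be independent, with all atoms at most $1-\alpha$. Then

$$\max_x\Pr(\xi_1+\dots+\xi_u=x)\le p^{-1}+(\alpha u)^{-1/2}. \tag{13}$$

By Fourier inversion and Hölder's inequality, the left side is at most $\max_ip^{-1}\sum_t|\chi_i(t)|^u$, where $\chi_i$ is the characteristic function of $\xi_i$. Let $Y$ be the difference of two independent copies of $\xi_i$, so that $\Pr(Y\ne0)\ge\alpha$. Jensen's inequality gives

$$|\chi_i(t)|^u\le e^{-u\,\mathbb E\sin^2(\pi tY/p)}\le\mathbb E\big[e^{-\alpha u\sin^2(\pi tY/p)}\mid Y\ne0\big].$$

The average over $t\in\mathbb F_p$ is at most $p^{-1}\sum_{t\in\mathbb Z}e^{-4\alpha ut^2/p^2}$, which gives (13).

If $p$ is obstructed, deleting a suitable column leaves rank less than $N$ at $p$. Fix the deleted column, and apply Lemma 5.6 to the others with $n=P-1$, $d=N-1$ and $\mathcal P=\{p>N^{1/5}\}$. Assume that the conclusion of (b) holds for the first $\lceil N/2\rceil$ of them.

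Whenever $V_i$ is a proper subspace, the probability in (10) is at most $2N^{-1/5}$. For $i\le\lceil N/2\rceil$ this follows from (9). For larger $i$, apply (13) to a nonzero normal vector of $V_i$, which has more than $\delta N$ nonzero entries. Over $\mathbb Q$, take a primitive integer normal and reduce it modulo any prime in $\mathcal P$.

Taking the geometric mean of this bound and (9), we see that $\mathcal E$ holds with $\beta=N^{-1/11}$ and $\gamma=\sqrt{1-\alpha}$. Summing over the deleted column bounds the probability of an obstructed prime by $O(N^{C+4-\lfloor k/2\rfloor/11})+O(Ne^{-cN})=o(1)$. ∎

*Theorem 5.9:* Suppose that the entries of $\mathbf A$ are independent and satisfy (4). There is $k_0=k_0(\alpha,C)$ such that, for $k_0\le k\le N$,

$$p_{\rm st}=Z+o(1),\qquad p_{\rm ss}=Z+o(1)\qquad(N\to\infty),$$

uniformly in $k$, the partition and the laws of the entries. For $2\le k<k_0$, we have $p_{\rm ss}\le Z+o(1)$.

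*Proof:* By Lemma 5.4, consequence (a) and Lemma 5.8, it suffices to prove, for $2\le k\le N$, that

$$\Pr(\text{no }p\le N^{1/5}\text{ is obstructed})=Z+o(1). \tag{14}$$

Take any sequence of instances with $N\to\infty$, and put $\lambda=\sum_g2^{-kb_g}$. Passing to a subsequence, we may assume that $\lambda$ is bounded or tends to infinity.

Let $E_{p,g}$ be the event that $\mathrm{rk}_p\mathbf A=N$ and the kernel vanishes on $G_g$. If $b_g>N^{1/3}$, Lemma 5.7 applied to $\lceil N^{1/3}\rceil$ elements of $G_g$ gives $\Pr(E_{p,g})=O(2^{-N^{1/3}})$. Such groups contribute $o(1)$ to both sides of (14) and to $\lambda$, and we ignore them.

Fix $y\ge2$, and let $R$ be the event that $\mathbf A$ has rank $N$ at all $p\le y$. By Lemma 5.7, $\Pr(R)=\prod_{p\le y}\rho_p+O(e^{-c\sqrt N})$, which is bounded away from zero. Let $U$ count the events $E_{p,g}$ with $p\le y$ that occur. Let $U'$ be a sum of independent Bernoulli variables with means $p^{-kb_g}$, over the same pairs. For each fixed $t$, Lemma 5.7 shows that the $t$-th factorial moment of $U$ given $R$ differs from that of $U'$ by $O((yP)^te^{-c\sqrt N})$.

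If $\lambda\to\infty$, Chebyshev's inequality gives $\Pr(U=0\mid R)\to0$. Also $Z\le\zeta(kP)e^{-\lambda}\to0$, so (14) holds.

If $\lambda$ is bounded, the factorial moments of $U'$ are at most $(y\lambda)^t$. The Bonferroni inequalities then give $\Pr(U=0\mid R)=\Pr(U'=0)+o(1)$. So no $p\le y$ is obstructed with probability $\prod_{p\le y}z_p+o(1)$. For the remaining primes,

$$1-z_p\le(1-\rho_p)+\sum_gp^{-kb_g}\le(1+4\lambda)p^{-2}.$$

By Lemma 5.7, the middle expression also bounds the probability that a given $p\le N^{1/5}$ is obstructed, up to $O(N2^{-N^{1/3}})$. Primes above $y$ thus change each side of (14) by $O((1+\lambda)/y)+o(1)$. Let $N\to\infty$ and then $y\to\infty$. ∎

*Corollary 5.10:* Let all groups have a fixed size $b$, and let $2\le k\le N$. In the high-rate limit, and also at finite rate under (4),

$$p_{\rm succ}=\exp\Big(-\frac Nb\,2^{-kb}\Big)+o(1)\qquad(N\to\infty).$$

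*Proof:* If $kb\le\frac34\log_2N$, both $Z$ and the exponential tend to zero. Otherwise $k\to\infty$ and $P3^{-kb}\to0$, so

$$-\ln Z=(P/b)\ln\zeta(kb)+o(1)=(N/b)2^{-kb}+o(1).$$

Apply Theorems 5.5 and 5.9. ∎

### E. A bound for all estimators

We now show that the logarithmic excess is not peculiar to criterion (3).

*Theorem 5.11:* Fix $N\ge2$, $k\ge2$, a partition and $\epsilon>0$. There is a probability distribution on coders $(\mathbf B,\mathbf q)$ with the following property. Draw the coder from it, independently of the source. For every source with a joint density and every family of measurable estimators $\hat\theta_\eta$,

$$\limsup_{\eta\to0}\ \Pr\big(\hat\theta_\eta(\tilde{\mathbf X})\text{ is the true footprint}\big)\le Z+\epsilon .$$

*Proof:* Regard a footprint $\theta$ as the lattice $\prod_j\mathcal L_{g(j)}$ in $\mathbb R^{N\times P}$, whose determinant is $F(\theta)$. Write $\theta\sim\theta'$ if the two lattices have the same rational span.

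*Competing footprints.* Let $\mathbf X=\mathbf B\mathbf A\mathbf Q$ be a point of $\theta$. Choose positive integers $u_1,\dots,u_M$ with greatest common divisor one. Adjoin the vectors $\mathbf B\mathbf a_j/u_{g(j)}$ to $\mathcal L(\mathbf B)$, which enlarges it by an index of at most $\prod_gu_g^{b_g}$. Let $\mathcal L'$ be any superlattice of index $n$ of the result. Then $\theta'=(u_gq_g\mathcal L')_g$ contains $\mathbf X$, satisfies $\theta'\sim\theta$, and has

$$F(\theta')\ge F(\theta)\,n^{-P}\prod_gu_g^{-kb_g}.$$

Different choices give different footprints, because the ratios of the gains determine $\mathbf u$.

The sum of $\prod_gu_g^{-kb_g}$ over these $\mathbf u$ is $\prod_g\zeta(kb_g)/\zeta(kP)$. Together with (5), this shows that the factors multiplying $F(\theta)$ sum to $1/Z$. Restricting to $n,u_g\le L$ gives a finite set $\mathcal N(\theta,\mathbf X)$ of competitors with

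$$F(\theta)\le Z_L\sum_{\theta'\in\mathcal N(\theta,\mathbf X)}F(\theta'), \tag{15}$$

where $Z_L$ does not depend on $\theta$ or $\mathbf X$, and $Z_L\to Z$ as $L\to\infty$.

*An invariant measure.* Each footprint can be written uniquely as $(q_g\Lambda)_g$ with $|\Lambda|=1$. The space of footprints is therefore $\mathcal G/\Gamma$, where $\mathcal G=SL_N(\mathbb R)\times\mathbb R_{>0}^M$ and $\Gamma=SL_N(\mathbb Z)$. It carries the invariant measure $\nu=\nu_0\times\prod_gdq_g/q_g$, where $\nu_0$ is the invariant probability measure on lattices of determinant one [18]. For measurable $\Phi\ge0$ we have the mass transport identity

$$\int\sum_{\theta'\sim\theta}\Phi(\theta,\theta')\,d\nu(\theta)=\int\sum_{\theta\sim\theta'}\Phi(\theta,\theta')\,d\nu(\theta'). \tag{16}$$

To verify it, note that the related pairs form countably many $\mathcal G$-orbits. Consider the orbit of $(\Gamma,\omega\Gamma)$, with stabilizer $\Gamma'=\Gamma\cap\omega\Gamma\omega^{-1}$. It contributes $\int_{\mathcal G/\Gamma'}\Phi(x\Gamma,x\omega\Gamma)\,dx$ to the left side and $\int_{\mathcal G/\omega^{-1}\Gamma'\omega}\Phi(x\omega^{-1}\Gamma,x\Gamma)\,dx$ to the right. These agree under $x\mapsto x\omega$, since $\mathcal G$ is unimodular.

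*The distribution on coders.* Let $\mathcal K$ consist of the footprints with $\Lambda$ in a compact set $\mathcal K_0$ and all $q_g\in[1,T]$. Draw a footprint from $\nu$ normalized on $\mathcal K$, and choose its basis in a bounded, measurable way.

The competitors above involve superlattices of index at most $L^{P+1}$. Those of all $\theta\in\mathcal K$ therefore lie in a compact set $\mathcal K'\supseteq\mathcal K$ with gains in $[1/L',L'T]$, where $L'$ depends only on $L$, $N$ and $P$. Hence

$$\frac{\nu(\mathcal K')}{\nu(\mathcal K)}\le\frac1{\nu_0(\mathcal K_0)}\Big(1+\frac{2\ln L'}{\ln T}\Big)^M .$$

Choose $L$, then $\mathcal K_0$ and $T$, so that $Z_L\,\nu(\mathcal K')/\nu(\mathcal K)\le Z+\epsilon$.

*The estimate.* As before, we may assume that the source density $f$ is continuous with compact support. A coder with footprint $\theta$ outputs $\mathbf X\in\theta$ when the source lies in a cell of volume $F(\theta)$ centred at $\mathbf X$. On $\eta\mathcal K'$ the cells can be taken to have diameter $O(\eta)$. So the weights $F(\theta)f(\mathbf X)$ approximate the output law in $\ell^1$ with error $o(1)$, uniformly in $\theta$. Define

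$$\Phi(\theta,\theta')=\mathbf 1[\theta'\in\eta\mathcal K']\;F(\theta')\sum_{\mathbf X\in\theta'}f(\mathbf X)\,\mathbf 1[\hat\theta_\eta(\mathbf X)=\theta].$$

By (15), the probability of success given $\theta\in\eta\mathcal K$ is at most $Z_L\sum_{\theta'\sim\theta}\Phi(\theta,\theta')+o(1)$. The estimator gives only one answer for each $\mathbf X$, so

$$\sum_{\theta\sim\theta'}\Phi(\theta,\theta')\le(1+o(1))\,\mathbf 1[\theta'\in\eta\mathcal K'].$$

By (16) and the scale invariance of $\nu$, the average probability of success is at most $Z_L\,\nu(\mathcal K')/\nu(\mathcal K)+o(1)$. ∎

By Fatou's lemma, every family of estimators has a fixed coder on which its probability of success has lower limit at most $Z+\epsilon$. With Theorem 5.5, this shows that for $2\le k\le N$ Algorithm 1 is optimal in the worst case at high rate, up to $O(2^{-cN})$.

## VI. NUMERICAL VALUES

The table evaluates (1) for $8\times8$ blocks, that is, $N=64$.

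| $k=P-N$ | one common gain | one gain per two blocks | one gain per block |
|---|---|---|---|
| 4 | 0.933 | 0.812 | 0.004 |
| 8 | 0.996 | 0.995 | 0.743 |
| 12 | 1.000 | 1.000 | 0.981 |
| 16 | 1.000 | 1.000 | 0.999 |

These are rounded values of the formula, not simulations. Each is an upper bound in the sense of Theorem 5.11. For one common gain it is attained exactly at high rate. In the other cases we have proved attainment only up to the error term of Theorem 5.5.

## VII. CONCLUSIONS

We extended lattice-based coder identification to unknown gains on known groups of blocks. The determinant criterion singles out the true coder exactly when the index matrix is stable at every prime, and it can be optimized without factoring integers. In both regimes studied, groups of fixed size $b$ require an excess of about $(\log_2N)/b$ observations. The dominant cause of failure is then a group whose blocks take part in no linear relation modulo 2.

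The finite-rate formula is proved as an equality only for $k\ge k_0$. The converse concerns high rate and unrestricted transforms, so it does not exclude better estimators that exploit orthonormality or small indices. Unknown groups and noisy observations are not covered.
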